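# Distributionally Robust Retraining Is Optimal for Long Term Fairness under Aligned Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Repeated distributionally robust optimization (DRO) was proposed as a way to protect minority groups when a deployed model changes its own data, but its fixed points came with no fairness guarantee. We show that feedback which rescales each person's gains and losses by unknown bounded factors acts as a hidden reweighting of the population, which DRO can absorb. For a broad class of $f$-divergences, retraining without demographics or a response model matches the robust performative optimum on every group in an explicit smaller ball. This ball is exact. Protecting a group outside it is NP-hard even when demographics and responses are known, and takes exponentially many deployments when responses are unknown.

## 1 Introduction

People respond to the models used on them, and they do not all respond alike. Whether a model serves a minority well must therefore be judged after the response. Peet-Pare, Hegde and Fyshe (2022) proposed *repeated distributionally robust optimization* (RDRO) for this setting. It needs no demographic labels and treats all intersectional groups at once. They argued from experiments that its fixed points are fair where those of ordinary retraining are not.

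Four difficulties have stood between this proposal and a guarantee.

1. A fixed point is optimal only on the data it induces. It can be the worst model once responses are counted (Miller et al., 2021).
2. The convergence theorem for RDRO assumes regularity of the robust objective and of the worst-case distribution, which is hard to verify.
3. It is not known how the radius of the uncertainty set should account for feedback.
4. It is not known what retraining loses against a method that knows the demographics and the responses.

We resolve these for *aligned* feedback, which may amplify or dampen the effect of a model change on each person but does not reverse it. The benchmark is the robust performative optimum: the smallest worst-case loss that any model achieves after the population has responded. We call a group *protected* if its post-response loss can be brought arbitrarily close to, or below, this benchmark. Our main result determines exactly which groups are protected.

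For example, take least-squares regression and a $\chi^2$ ball of radius $\rho$. Let each person's outcome be an unknown $\epsilon$-Lipschitz function of their own prediction, with $\epsilon<1$. Then robust retraining simultaneously protects all groups of mass
$$\alpha\ \ge\ \frac{1}{(1-\epsilon^2)(1+\rho)} .$$
For any smaller $\alpha$, protecting even one labelled group is NP-hard, even with every response function given as input. In the worst case, neither demographics nor a response model helps an efficient learner.

Related work is discussed in Section A.1, and all proofs are in the appendix.

## 2 Background

### 2.1 Distributionally Robust Optimization

Let $(\Omega,P)$ be a population of individuals. A *density* is a function $w\ge0$ with $\mathbb Ew=1$. A group $S$ of mass $\alpha$ corresponds to the density $\mathbf 1_S/\alpha$. For $\rho>0$, the robust risk of a bounded loss profile $X$ is
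$$R_{f,\rho}(X)=\sup\{\mathbb E[wX]:\ w\text{ a density},\ \mathbb Ef(w)\le\rho\}.$$

Throughout, $f:[0,\infty)\to[0,\infty]$ is convex and lower semicontinuous, with $f(1)=0$, $f(0)<\infty$ and $f(t)/t\to\infty$. This includes the $\chi^2$ and KL divergences and the Cressie–Read divergences of order $k>1$. It also includes $\mathrm{CVaR}_\alpha$, the worst average loss over a fraction $\alpha$ of the population, for which $f=0$ on $[0,1/\alpha]$ and $f=\infty$ elsewhere.

Let $f^*(s)=\sup_{t\ge0}\{st-f(t)\}$. For dual variables $\nu=(\lambda,\eta)\in(0,\infty)\times\mathbb R$, put
$$J_f^\nu(X)=\eta+\lambda\rho+\lambda\,\mathbb Ef^*\Big(\frac{X-\eta}{\lambda}\Big).$$
Then (Shapiro, 2017, Section 3.2)
$$R_{f,\rho}(X)=\inf_\nu J_f^\nu(X).\tag{1}$$
The bound $R_{f,\rho}\le J_f^\nu$ uses only $ts\le f(t)+f^*(s)$, so it also holds when $f(1)\neq0$.

### 2.2 Performative Prediction

Models lie in a compact convex set $\Theta\subset\mathbb R^d$ of diameter at most $B$. When $\theta$ is deployed, individual $\omega$ produces the data point $Z_\omega(\theta)$, which is jointly measurable in $(\omega,\theta)$. Its law is the distribution map $\mathcal D(\theta)$ of Perdomo et al. (2020).

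The loss $\ell(z;\cdot)$ is convex on $\mathbb R^d$, and its subgradients on $\Theta$ have norm at most $K$. We write $\nabla\ell$ for a measurable choice of subgradient. The *realized loss* is
$$L_\omega(\theta)=\ell(Z_\omega(\theta);\theta),$$
which we normalize to lie in $[0,1]$. It need not be convex.

**Definition 2.1.** (robust performative risk and optimum) Let $RPR_{f,\rho}(\theta)=R_{f,\rho}(L(\theta))$ and $\mathrm{OPT}=\inf_{\theta\in\Theta}RPR_{f,\rho}(\theta)$.

**Definition 2.2.** (robust performative stability) A model $\theta_{PS}$ is robustly stable if it minimizes $\xi\mapsto R_{f,\rho}\big(\ell(Z(\theta_{PS});\xi)\big)$ over $\Theta$.

Robustly stable models are the fixed points of RDRO. Both definitions agree with those of Peet-Pare et al., because conditioning a density on $Z(\theta)$ preserves the weighted loss and does not increase the divergence.

## 3 Optimality of Repeated Distributionally Robust Optimization

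A learner that retrains treats the current data as frozen. Our assumption compares the change in loss predicted from frozen data with the change that actually occurs. Fix $0<a<b$ and let $\Gamma=b/a$.

**Definition 3.1.** (alignment) The feedback is *$(a,b)$-aligned with slack $\kappa\ge0$* if, for all $\omega$, all $\theta,\theta'\in\Theta$ and every subgradient $p$ of $\ell(Z_\omega(\theta);\cdot)$ at $\theta$, there is $c\in[a,b]$ with
$$L_\omega(\theta')+\kappa\ \ge\ L_\omega(\theta)+c\,\langle p,\theta'-\theta\rangle .\tag{2}$$

The factor $c$ is unknown and may depend on the individual and on both models. The first three examples below have $\kappa=0$, by the subgradient inequality.

- **Own-prediction responses.** Let $\ell((x,y);\theta)=\phi(\langle x,\theta\rangle-y)$ with $\phi$ convex. An individual with features $x_\omega$ who receives the prediction $u$ has outcome $Y_\omega(u)$. We require that the residual $r_\omega(u)=u-Y_\omega(u)$ have all its difference quotients in $[a,b]$. Noise is part of $\omega$. Responses that are $\epsilon$-Lipschitz with $\epsilon<1$ give $[a,b]=[1-\epsilon,1+\epsilon]$. Nonincreasing responses of any strength $\epsilon$ give $[1,1+\epsilon]$.
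- **Preference drift.** Let $\ell(z;\theta)=\phi(\theta-z)$ and $Z_\omega(\theta)=z_\omega+\epsilon_\omega(\theta-z_\omega)$, with $1-\epsilon_\omega\in[a,b]$.
- **Compounding disadvantage.** An individual has any convex base loss $\ell^0_\omega$, such as logistic loss. Deploying $\theta$ adds a burden $S_\omega(\ell^0_\omega(\theta))$, where $S_\omega$ is nondecreasing and $\epsilon$-Lipschitz. Then $[a,b]=[1,1+\epsilon]$.
- **Lipschitz responses with strongly convex loss.** Let $\ell$ be $\gamma$-strongly convex in $\theta$ and $L_z$-Lipschitz in $z$, and let each $Z_\omega$ be $\epsilon$-Lipschitz. Then (2) holds with $c=1$ and $\kappa=\max_s(L_z\epsilon s-\gamma s^2/2)=L_z^2\epsilon^2/(2\gamma)$. This covers the strategic credit experiment of Peet-Pare et al.

Some condition of this kind is necessary. Suppose $L_\omega(\theta')<L_\omega(\theta)$ although $\langle p,\theta'-\theta\rangle\ge0$. Take $\Theta=[\theta,\theta']$ and a population of copies of $\omega$. Then $\theta$ is stable for every uncertainty set, and it is worse than $\theta'$ for everyone.

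Our first theorem concerns RDRO exactly as it was proposed. A Cressie–Read ball of order $k\in(1,\infty)$ consists of the densities with $\|w\|_k\le C$, where $C=(1+k(k-1)\rho)^{1/k}$. The case $k=\infty$, $C=1/\alpha$ is $\mathrm{CVaR}_\alpha$. For fixed $k$, write $RPR^{(C)}$ for the corresponding robust performative risk.

**Theorem 3.2.** *Suppose the feedback satisfies Definition 3.1, and let $\theta_{PS}$ be robustly stable for the ball $\|w\|_k\le C$, where $k\in(1,\infty]$.*

1. *If $C\ge\Gamma$, then $RPR^{(C/\Gamma)}(\theta_{PS})\le\inf_\theta RPR^{(C\Gamma)}(\theta)+\kappa$.*
2. *If $\Omega$ is finite and the ball contains all densities, then $\max_\omega L_\omega(\theta_{PS})\le\inf_\theta\max_\omega L_\omega(\theta)+\kappa$.*
3. *For $k=\infty$, part 1 becomes false if $C/\Gamma$ is increased or $C\Gamma$ is decreased.*

So aligned feedback costs only a change of radius. For the fully robust objective with $\kappa=0$, every stable model is optimal, however large $\Gamma$ is.

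By part 3, RDRO loses a factor $\Gamma^2$ in group size for CVaR. The best possible factor turns out to be $\Gamma$. It is attained by holding the dual variables fixed during retraining, instead of the radius.

**Definition 3.3.** (chord transform) For $w\ge0$ and $s\in\mathbb R$, let
$$f_\Gamma(w)=\sup\big\{(1-\pi)f(t)+\pi f(\Gamma t):\ \pi\in(0,1),\ (1-\pi)t+\pi\Gamma t=w\big\},$$
$$g(s)=\sup\big\{t>0:\ f(\Gamma t)<\infty,\ f(\Gamma t)-f(t)\le(\Gamma-1)ts\big\},$$
with $g(s)=0$ if this set is empty.

The function $f_\Gamma$ is the upper envelope of the chords of $f$ over the intervals $[t,\Gamma t]$. It is a supremum over $\pi$ of convex functions, so it is convex. Also $f_\Gamma\ge f$ and $f_\Gamma(0)=f(0)$. The function $g$ is nondecreasing, and it is finite by Lemma A.1.

Fix $\delta\in(0,1]$. Let $\Lambda$ be the set of pairs $\nu=(\lambda,\eta)$ for which $\lambda\rho\in(0,4]$ and $\eta\in[0,3]$ are multiples of $\delta$, so that $|\Lambda|\le16/\delta^2$. Define
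$$g_\nu(l)=g\Big(\frac{l-\eta}{\lambda}\Big),\qquad \Psi_\nu(l)=\int_0^l g_\nu,\qquad \bar g=\max\{1,g(\rho/\delta)\}.$$
For $\chi^2$, KL and CVaR, $\Psi_\nu$ is the usual dual DRO loss (Section 4).

**Definition 3.4.** (fixed-dual retraining) For each $\nu\in\Lambda$, start from any $\theta_1\in\Theta$. For $t=1,\dots,T$, deploy $\theta_t$, draw one fresh point $z_t\sim\mathcal D(\theta_t)$, and set
$$l_t=\ell(z_t;\theta_t),\qquad \theta_{t+1}=\mathrm{Proj}_\Theta\Big(\theta_t-\frac{B}{\bar gK\sqrt T}\,g_\nu(l_t)\,\nabla\ell(z_t;\theta_t)\Big).$$
Score the run by $\hat S_\nu=\eta+\lambda\rho+\frac\lambda T\sum_t f_\Gamma^*\big((l_t-\eta)/\lambda\big)$. Return a uniformly random deployed model $\hat\theta$ from the run with the lowest score.

The next two theorems together are our main result.

**Theorem 3.5.** *Suppose the feedback satisfies Definition 3.1, and let $H=\frac4\rho\big(f(0)+f^*(\rho/\delta)\big)$. Then*
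$$\mathbb E\,RPR_{f_\Gamma,\rho}(\hat\theta)\ \le\ \mathrm{OPT}+\kappa+3\delta+\frac{b\,\bar gKB+H\sqrt{2\log(2|\Lambda|)}}{\sqrt T}.$$

When $\kappa=0$, one model therefore protects all densities with $\mathbb Ef_\Gamma(w)\le\rho$ at once. For $\chi^2$ and CVaR, the number of samples is polynomial in $1/\delta$ and $KB$, with no other dependence on the dimension.

For the converse, divide the population into labelled groups $j=1,\dots,m$ with masses $\alpha_j>0$. Fix weights $w_j\ge0$ with $\sum_j\alpha_jw_j=1$, and let
$$W(\theta)=\sum_j\alpha_jw_j\,\mathbb E[L(\theta)\mid j].$$

**Theorem 3.6.** *Fix $f$, $\rho$ and rational $a,b,\alpha_j,w_j$ with $\sum_j\alpha_jf_\Gamma(w_j)>\rho$. There is $\delta_0>0$ such that finding $\theta\in\Theta$ with $W(\theta)\le\mathrm{OPT}+\delta_0$ is hard in two senses, for $(a,b)$-aligned feedback with $\kappa=0$ and $K=O(1)$.*

1. *It is NP-hard for least-squares regression over a polytope, with a finite population whose features, groups and own-prediction responses are all given as input.*
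2. *For $\Theta=[-1,1]^d$ with $d$ a large multiple of $m$, any randomized algorithm that succeeds with probability $1/2$ needs $e^{\Omega(d)}$ deployments. This holds with unlimited computation, even if each deployment reveals every individual's data point and group.*

Thus $\mathbb Ef_\Gamma(w)\le\rho$ is the exact boundary of what can be guaranteed efficiently. On one side, anonymous samples and gradient steps suffice. On the other, neither group labels nor experimentation help.

Finally, for own-prediction responses, full retraining reaches the same guarantee at a linear rate. Let
$$F_\nu(\theta,\xi)=\mathbb E_{Z\sim\mathcal D(\theta)}\Psi_\nu(\ell(Z;\xi)),$$
and let $G_\nu(\theta)$ be any minimizer of $F_\nu(\theta,\cdot)$ over $\Theta$.

**Theorem 3.7.** *Consider own-prediction responses with $a\le1\le b$. For each $\nu\in\Lambda$, start in $\Theta$ and iterate $\theta^\nu_{t+1}=\theta^\nu_t+\frac1b\big(G_\nu(\theta^\nu_t)-\theta^\nu_t\big)$. Then for all $t\ge0$:*

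1. $F_\nu(\theta_t^\nu,\theta_t^\nu)-\min_\xi F_\nu(\theta_t^\nu,\xi)\le b\,\bar gKB\,(1-1/\Gamma)^t$.
2. $\min_{\nu\in\Lambda}RPR_{f_\Gamma,\rho}(\theta_t^\nu)\le\mathrm{OPT}+3\delta+2b\,\bar gKB\,(1-1/\Gamma)^{t/2}$.

This requires no smoothness, no strong convexity and no assumption on the worst-case distribution.

## 4 Examples

The chord transform is explicit for the standard uncertainty sets. Write $f_\Gamma(w)=\sup_V\mathbb Ef(wV)$, where $V$ has mean one and takes two values in ratio $\Gamma$. Maximizing over $\pi$ gives
$$\sup_V\mathbb EV^2=\frac{(\Gamma+1)^2}{4\Gamma},\qquad \sup_V\mathbb E[V\log V]=A-1-\log A,\qquad\text{where } A=\frac{\Gamma\log\Gamma}{\Gamma-1}.$$
The maxima are at $\pi=1/(\Gamma+1)$ and $\pi=(A-1)/(\Gamma-1)$ respectively. This yields Table 1.

| Benchmark | $f(t)$ | Protected ball | $\Psi_\nu(l)$, up to an affine map |
|---|---|---|---|
| $\chi^2$, radius $\rho$ | $(t-1)^2$ | $\chi^2$, radius $\frac{4\Gamma(1+\rho)}{(\Gamma+1)^2}-1$ | $(l-\eta+2\lambda)_+^2$ |
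| KL, radius $\rho$ | $t\log t-t+1$ | KL, radius $\rho-(A-1-\log A)$ | $e^{l/\lambda}$ |
| $\mathrm{CVaR}_\alpha$ | $0$ on $[0,1/\alpha]$ | $\mathrm{CVaR}_{\Gamma\alpha}$ | $(l-\eta)_+$ |

*Table 1. The exact cost of aligned feedback. The protected ball is empty if its radius is negative or if $\Gamma\alpha>1$.*

For $\Gamma=(1+\epsilon)/(1-\epsilon)$ we have $4\Gamma/(\Gamma+1)^2=1-\epsilon^2$, which gives the threshold in the introduction. Read backwards, the table selects $\rho$ from $\Gamma$ and the smallest group size of interest.

Our results also explain a number in the mean-prediction experiment of Peet-Pare et al. We ignore its small noise. Under their map $\mathcal D_1$, a minority of mass $0.2$ has outcome $4$ and the majority has outcome $\theta/2$. These are own-prediction responses with $[a,b]=[1/2,1]$, and the $\chi^2$ ball of radius $4$ contains every reweighting of the two groups.

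By Theorem 3.2, the fixed point of RDRO must minimize $\max\{(\theta-4)^2,\theta^2/4\}$. The minimizer is $8/3$, and they report $2.66$. Ordinary retraining stops at $4/3$, although its own performative risk is minimized at $2$. Under their map $\mathcal D_2$, where RDRO diverges, the minority's residual has slope $-1$ and alignment fails.

## 5 Conclusion

Aligned feedback distorts retraining in the same way as an unknown bounded reweighting of the population. DRO absorbs such a reweighting, the chord transform measures the cost exactly, and no efficient method pays less.

The results have limits. They bound group losses and do not equalize them. The lower bounds are worst-case and concern outputs in $\Theta$. Misaligned responses enter only through the additive slack $\kappa$, and attrition is not modelled. Theorem 3.2 describes the fixed points of RDRO with a fixed radius but does not assert that this iteration converges.

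## A Appendix

### A.1 Related Work

This work starts from Peet-Pare et al. (2022), who combined performative prediction (Perdomo et al., 2020) with the use of DRO for fairness (Hashimoto et al., 2018; Duchi and Namkoong, 2021). Jia et al. (2024) and Wang et al. (2026) analyze other robust retraining schemes by contraction arguments, under smoothness and strong convexity. In that regime, Jia et al. also bound the suboptimality of the stable point. Jin et al. (2026) give an example in which repeated DRO oscillates, and they design fair objectives for which retraining converges.

The work closest to ours in its goal is Xue and Sun (2024). They point out that Peet-Pare et al. do not study the robust performative optimum, and they seek it for KL balls using a known nominal distribution map. Other routes to performative optima also learn the response or experiment with it (Miller et al., 2021; Jagadeesan et al., 2022; Kim and Perdomo, 2023). Anagnostides et al. (2026) determine when stability becomes computationally hard, and Farina and Perdomo (2026) show that no-regret learners reach stable mixtures. We know of no earlier guarantee for retraining, against the performative optimum, that is matched by a lower bound for all efficient algorithms.

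Several ideas come from other areas.

- Comparing an equilibrium with a handicapped optimum goes back to Roughgarden and Tardos (2002). Lemma A.3 is a smoothness inequality in the sense of Roughgarden (2015). Paccagnan and Gairing (2021) showed that equilibria can match an NP-hardness threshold in congestion games.
- Definition 3.1 is a per-individual analogue of tilted convexity (Martínez-Rubio, 2022; see also Pedramfar et al., 2026), with the frozen gradient in place of the true one. The property does not survive aggregation over individuals, and $f_\Gamma$ measures what is lost.
- The potential used for Theorem 3.7 is of the type introduced by Beckmann et al. (1956). It resembles the matching loss that gives approximation guarantees for bi-Lipschitz single-index models (Gollakota et al., 2023). The rate argument follows the pattern of iterative refinement (Adil et al., 2019).
- Imposing Label Cover constraints as linear equations follows Guruswami et al. (2016). Hiding a random direction is a classical method for oracle lower bounds (Nemirovski and Yudin, 1983).

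### A.2 Distributionally Robust Optimization

The conjugate $f^*$ is finite and nondecreasing, with $f^*(0)=0$ and $f^*(s)\ge s$. Also $-f(0)\le f_\Gamma^*\le f^*$.

The first lemma is a tangent inequality that survives multiplication of the slope by any factor in $[1,\Gamma]$.

**Lemma A.1.** (chord inequality) *The function $g$ is finite. For all $s,s'\in\mathbb R$ and $v\in[1,\Gamma]$,*
$$f^*(s')\ \ge\ f_\Gamma^*(s)+v\,g(s)\,(s'-s).$$

*Proof.* Fix $w$ with $f_\Gamma(w)<\infty$, and put $y=ws-f_\Gamma(w)$. The function $h(t)=ts-f(t)$ is concave and upper semicontinuous, and it tends to $-\infty$. Since $f\le f_\Gamma$, the set $\{h\ge y\}$ is a compact interval $[t_-,t_+]$ containing $w$.

We claim that $t_+\ge\Gamma t_-$. Otherwise choose $t$ with $t_+/\Gamma<t<t_-$. Then $w=(1-\pi)t+\pi\Gamma t$ for some $\pi\in(0,1)$. The definition of $f_\Gamma$ gives $y\le(1-\pi)h(t)+\pi h(\Gamma t)<y$, a contradiction.

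Next, $t>0$ belongs to the set defining $g(s)$ exactly when $h(\Gamma t)$ is finite and $h(\Gamma t)\ge h(t)$.

- If $0<t<t_-$, then $\Gamma t\in[t,t_+]$ and $-\infty<h(t)<h(t_+)$. Concavity gives $h(\Gamma t)\ge h(t)$. Hence $g(s)\ge t_-$.
- If $\Gamma t>t_+$, then $t_-<t<\Gamma t$ and $h(\Gamma t)<h(t_-)$. Either $h(\Gamma t)=-\infty$, or concavity gives $h(t)>h(\Gamma t)$. Hence $g(s)\le t_+/\Gamma$.

So $g(s)$ is finite and $t=vg(s)$ lies in $[t_-,t_+]$. Therefore
$$f^*(s')\ge ts'-f(t)=h(t)+t(s'-s)\ge y+vg(s)(s'-s).$$
Take the supremum over $w$. ∎

**Lemma A.2.** (dual grid) *If $0\le X\le2$, then $J_f^\nu(X)\le R_{f,\rho}(X)+3\delta$ for some $\nu\in\Lambda$.*

*Proof.* By (1), choose $\nu$ with $J_f^\nu(X)\le R_{f,\rho}(X)+\delta\le3$. The function $\psi(s)=f^*(s)-s$ is convex and nonnegative with $\psi(0)=0$, and
$$J_f^\nu(X)=\mathbb EX+\lambda\rho+\mathbb E\big[\lambda\,\psi((X-\eta)/\lambda)\big].$$
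It follows that $\lambda\rho\le3$, and that projecting $\eta$ onto $[0,2]$ does not increase $J_f^\nu(X)$.

The last term is nonincreasing in $\lambda$, so rounding $\lambda\rho$ up to a multiple of $\delta$ costs at most $\delta$. Since $f^*$ is nondecreasing, rounding $\eta$ up also costs at most $\delta$. ∎

### A.3 Performative Prediction with Aligned Feedback

For $\nu\in\Lambda$, define the expected update direction
$$V_\nu(\theta)=\mathbb E\big[g_\nu(L_\omega(\theta))\,\nabla\ell(Z_\omega(\theta);\theta)\big].$$
The vector inside the expectation has norm at most $\bar gK$, because $(L_\omega(\theta)-\eta)/\lambda\le\rho/\delta$.

**Lemma A.3.** *Under Definition 3.1, for all $\theta,\theta'\in\Theta$ and $\nu\in\Lambda$,*
$$RPR_{f_\Gamma,\rho}(\theta)\ \le\ J_{f_\Gamma}^\nu(L(\theta))\ \le\ J_f^\nu(L(\theta')+\kappa)+b\,\langle V_\nu(\theta),\theta-\theta'\rangle .$$

*Proof.* The first inequality is the weak duality noted after (1). For the second, fix $\omega$, let $p=\nabla\ell(Z_\omega(\theta);\theta)$, and take $c$ from (2). Put
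$$s=\frac{L_\omega(\theta)-\eta}\lambda,\qquad s'=\frac{L_\omega(\theta')+\kappa-\eta}\lambda,\qquad v=\frac bc\in[1,\Gamma].$$
By (2), $\lambda v(s'-s)\ge b\langle p,\theta'-\theta\rangle$. Since $g\ge0$, Lemma A.1 gives
$$\lambda f_\Gamma^*(s)\le\lambda f^*(s')+b\,g(s)\langle p,\theta-\theta'\rangle .$$
The unknown factor $c$ no longer appears. Take expectations and add $\eta+\lambda\rho$. ∎

### A.4 Proofs for Distributionally Robust Retraining

**Proof of Theorem 3.2.** *Part 1.* The ball is a closed, bounded, convex subset of $L^{\min(k,2)}$, so it is weakly compact. Apply Sion's minimax theorem to $(w,\xi)\mapsto\mathbb E[w\,\ell(Z(\theta_{PS});\xi)]$. We obtain a density $w$ in the ball with two properties: it is worst-case for $X=L(\theta_{PS})$, and $\theta_{PS}$ minimizes the $w$-weighted frozen loss.

Fix $\theta'$ and let $X'=L(\theta')+\kappa$. Let $D_\omega$ be the directional derivative of $\ell(Z_\omega(\theta_{PS});\cdot)$ at $\theta_{PS}$ in the direction $\theta'-\theta_{PS}$. By dominated convergence, $\mathbb E[wD]\ge0$.

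A directional derivative is attained by some subgradient, so (2) gives $X'-X\ge\min(aD,bD)$. Let $v=\Gamma$ where $D\ge0$, and $v=1$ elsewhere. Then $v(X'-X)\ge bD$. The density $\tilde w=wv/\mathbb E[wv]$ satisfies $w/\Gamma\le\tilde w\le\Gamma w$, and therefore
$$\mathbb E[\tilde wX]\le\mathbb E[\tilde wX']\le RPR^{(C\Gamma)}(\theta')+\kappa.\tag{3}$$

Let $k_*$ be the conjugate exponent of $k$. We use the dual formula
$$\mathbb E[wX]=\min_\eta\big\{\eta+C\|(X-\eta)_+\|_{k_*}\big\}$$
(Duchi and Namkoong, 2021, Section 2; for $k=\infty$ it is the usual formula for CVaR). The minimum is attained because $C>1$ and $X$ is bounded. At a minimizer $\eta$, equality holds throughout
$$\mathbb E[w(X-\eta)]\le\mathbb E[w(X-\eta)_+]\le C\|(X-\eta)_+\|_{k_*}.$$
In particular, $w=0$ almost surely on $\{X<\eta\}$. Hence
$$\mathbb E[\tilde wX]\ \ge\ \eta+\frac1\Gamma\mathbb E[w(X-\eta)]\ =\ \eta+\frac C\Gamma\|(X-\eta)_+\|_{k_*}\ \ge\ RPR^{(C/\Gamma)}(\theta_{PS}),$$
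where the last step is Hölder's inequality. Combine this with (3).

*Part 2.* The ball does not change when $C$ is increased. Apply part 1 with $C\Gamma$ in place of $C$.

*Part 3.* Let $\alpha=1/C$ and $\Theta=[0,1]$. Take two individuals with masses $\mu$ and $1-\mu$, where $\mu>0$ is small. Give them scalar features $x_1$ and $x_2=-\mu x_1/(\alpha-\mu)$, and residuals $r_i(u)=l_i+c_iu$. Use absolute loss, with $l_1\ge l_2$ large enough that all residuals are positive. The losses can be rescaled to $[0,1]$ afterwards.

At $\theta=0$, the probabilities $(\mu/\alpha,1-\mu/\alpha)$ are worst-case and give zero frozen slope. So $\theta=0$ is robustly stable. Consider two choices of parameters.

- Let $x_1=-1$, $(c_1,c_2)=(b,a)$ and $l_1=l_2+b$. Then $\mathrm{CVaR}_{\alpha'}(L(0))=l_2+b\mu/\alpha'$, while $\max_iL_i(1)=l_2+a\mu/(\alpha-\mu)$. If $\alpha'<\Gamma\alpha$, the first is larger for small $\mu$.
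- Let $x_1=1$, $(c_1,c_2)=(a,b)$ and $l_1=l_2$. Then $L(0)\equiv l_2$, while $\mathrm{CVaR}_{\alpha'}(L(1))=l_2+\mu(a/\alpha'-b/\alpha)+O(\mu^2)$. If $\alpha'>\alpha/\Gamma$, this is below $l_2$ for small $\mu$. ∎

**Proof of Theorem 3.5.** We may assume that $\kappa\le1$ and that the $f_\Gamma$ ball is nonempty, since otherwise the claim is trivial. For the run with parameter $\nu$, let
$$S_\nu=\frac1T\sum_{t=1}^TJ_{f_\Gamma}^\nu(L(\theta_t)).$$

Fix $\theta'\in\Theta$, and let $\nu'$ be the grid point given by Lemma A.2 for $X=L(\theta')+\kappa$. Write $\hat V_t=g_{\nu'}(l_t)\nabla\ell(z_t;\theta_t)$ for the directions in that run, and $\gamma_0=B/(\bar gK\sqrt T)$ for the step size. Projection is nonexpansive, so
$$\|\theta_{t+1}-\theta'\|^2\le\|\theta_t-\theta'\|^2-2\gamma_0\langle\hat V_t,\theta_t-\theta'\rangle+\gamma_0^2\bar g^2K^2 .$$
Summing, as in Zinkevich (2003), gives $\sum_t\langle\hat V_t,\theta_t-\theta'\rangle\le\bar gKB\sqrt T$. Given the past, $\hat V_t$ has mean $V_{\nu'}(\theta_t)$. Lemma A.3 now yields
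$$\mathbb ES_{\nu'}\le RPR_{f,\rho}(\theta')+\kappa+3\delta+b\,\bar gKB/\sqrt T.\tag{4}$$

For each $\nu$, the difference $\hat S_\nu-S_\nu$ is an average of $T$ martingale differences. Each lies conditionally in an interval of length at most $\lambda\big(f(0)+f^*(\rho/\delta)\big)\le H$. By Hoeffding's lemma and the maximal inequality for sub-Gaussian variables,
$$\mathbb E\max_\nu|\hat S_\nu-S_\nu|\le\frac H2\sqrt{\frac{2\log(2|\Lambda|)}T}.\tag{5}$$

The selected run $\hat\nu$ satisfies $S_{\hat\nu}\le S_{\nu'}+2\max_\nu|\hat S_\nu-S_\nu|$. The first inequality of Lemma A.3 gives $\mathbb E\,RPR_{f_\Gamma,\rho}(\hat\theta)\le\mathbb ES_{\hat\nu}$. Combine these with (4) and (5), and take the infimum over $\theta'$. ∎

**Proof of Theorem 3.7.** Fix $\nu$ and drop it from the iterates and from $F$ and $G$. The function $Q=\Psi_\nu\circ\phi$ is convex. For a choice of subgradient $\phi'$, the function $q(r)=g_\nu(\phi(r))\phi'(r)$ is a subgradient of $Q$. So $q$ is nondecreasing and integrates to $Q$. Define the potential
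$$\Phi(\theta)=\mathbb E\int_{\langle x_\omega,\theta_0\rangle}^{\langle x_\omega,\theta\rangle}q(r_\omega(u))\,du .$$
The integrand is nondecreasing in $u$. Hence $\Phi$ is convex and $\bar gK$-Lipschitz on $\Theta$, with subgradient $V_\nu(\theta)$. Let $\theta^*$ minimize $\Phi$, and put $e_t=\Phi(\theta_t)-\Phi(\theta^*)$. Then $e_0\le\bar gKB$.

Let $r=r_\omega(u)$. For $s\ge0$ we have $r+as\le r_\omega(u+s)\le r+bs$, and both inequalities reverse for $s\le0$. Integrating gives, for $\Delta$ of either sign,
$$\frac{Q(r+a\Delta)-Q(r)}a\ \le\ \int_u^{u+\Delta}q(r_\omega(u'))\,du'\ \le\ \frac{Q(r+b\Delta)-Q(r)}b .$$
Also $F(\theta,\xi)=\mathbb E\,Q\big(r_\omega(\langle x_\omega,\theta\rangle)+\langle x_\omega,\xi-\theta\rangle\big)$. Apply in turn the upper bound, the optimality of $G(\theta_t)$, and the lower bound:
$$\begin{aligned}
\Phi(\theta_{t+1})-\Phi(\theta_t)&\le\tfrac1b\big[F(\theta_t,G(\theta_t))-F(\theta_t,\theta_t)\big]\\
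&\le\tfrac1b\big[F(\theta_t,\theta_t+a(\theta^*-\theta_t))-F(\theta_t,\theta_t)\big]\\
&\le\tfrac ab\big[\Phi(\theta^*)-\Phi(\theta_t)\big].
\end{aligned}$$
All the points used lie in $\Theta$ because $a\le1\le b$. Thus $e_t\le\bar gKB(1-1/\Gamma)^t$. By the first line, the gap in part 1 is at most $be_t$, which proves part 1.

For part 2, fix $\theta'$ and take $\nu$ from Lemma A.2 with $X=L(\theta')$. Let $\tau=(1-1/\Gamma)^{t/2}$ and $\tilde\theta=\theta_t+\tau(\theta'-\theta_t)$. By convexity of $\Phi$,
$$\langle V_\nu(\tilde\theta),\tilde\theta-\theta'\rangle=\frac{1-\tau}\tau\langle V_\nu(\tilde\theta),\theta_t-\tilde\theta\rangle\le\frac{e_t}\tau\le\bar gKB\tau .$$
Lemma A.3 gives
$$RPR_{f_\Gamma,\rho}(\tilde\theta)\le RPR_{f,\rho}(\theta')+3\delta+b\,\bar gKB\tau.$$
By (2), $L_\omega(\theta_t)\le L_\omega(\tilde\theta)+bKB\tau$ for every $\omega$. Since $\bar g\ge1$, taking the infimum over $\theta'$ completes the proof. ∎

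### A.5 Proofs of the Lower Bounds

Both parts of Theorem 3.6 use the function $\chi(u)=\min(au,bu)$, whose difference quotients lie in $[a,b]$. Because $\chi$ is concave, it can pay to spread the losses within a group. The next lemma shows that spreading beats the weighted loss whenever the weights lie outside the $f_\Gamma$ ball. We then make the spread solution hard to find.

**Lemma A.4.** (two-point profiles) *Suppose $\sum_j\alpha_jf_\Gamma(w_j)>\rho$. There is $M\ge1$ with the following property. For every rational $\delta_0>0$ there are rational $\pi_j\in(0,1)$, $s_j$ and $\beta_j$, with $|s_j-\frac12|\le M\delta_0$ and $0\le\beta_j\le M\delta_0$, such that*
$$X(j,\sigma)=s_j+\chi\big(\beta_j(\sigma-\pi_j)\big)\qquad\text{satisfies}\qquad R_{f,\rho}(X)\le\bar s-4\delta_0 .$$
*Here $j$ has law $\alpha$, $\sigma\sim\mathrm{Bernoulli}(\pi_j)$ given $j$, and $\bar s=\sum_j\alpha_jw_js_j$.*

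*Proof.* By the definition of $f_\Gamma$, we can choose $\pi_j\in(0,1)$ so that the density
$$\hat w(j,\sigma)=\frac{w_j\,\Gamma^\sigma}{1-\pi_j+\Gamma\pi_j}$$
has $\mathbb Ef(\hat w)>\rho$. By lower semicontinuity, the $\pi_j$ can be taken rational.

On this $2m$-point space, the $f$-divergence ball is compact and convex and does not contain $\hat w$. Strict separation gives a rational vector $X$ with $R_{f,\rho}(X)<\mathbb E[\hat wX]$.

Whenever $X(j,1)<X(j,0)$, replace both values by $\mathbb E[X\mid j]$. This does not increase $R_{f,\rho}(X)$, by (1) and Jensen's inequality. It does not decrease $\mathbb E[\hat wX]$, because $\hat w(j,1)\ge\hat w(j,0)$. So we may assume $X(j,1)\ge X(j,0)$ for all $j$. Put
$$s_j=\frac{(1-\pi_j)X(j,0)+\Gamma\pi_jX(j,1)}{1-\pi_j+\Gamma\pi_j},\qquad \beta_j=\frac{X(j,1)-s_j}{a(1-\pi_j)}=\frac{s_j-X(j,0)}{b\,\pi_j}\ge0 .$$
Then $X$ has the stated form, and $\mathbb E[\hat wX]=\bar s$.

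The robust risk commutes with increasing affine maps, and $\chi$ is positively homogeneous. Scale $X$ by a rational factor so that $\bar s-R_{f,\rho}(X)\ge4$, and let $M\ge1$ bound all $|s_j|$ and $\beta_j$. Finally, replace $X$ by $\frac12+\delta_0X$. ∎

Put $M'=M\big(1+b+b\Gamma\sqrt m\big)$. Fix a rational $\delta_0>0$ so small that $M'\delta_0\le\frac12$ and $(M'\delta_0)^2\le\delta_0$.

We use the hardness of Label Cover in the following form.

**Theorem A.5.** (Arora et al., 1998; Raz, 1998) *For every $\zeta\in(0,1)$ there is an integer $N$ for which the following problem is NP-hard. The input is a bipartite graph with a map $\mathrm{pr}_e:[N]\to[N]$ on each edge $e=(v,v')$. A labelling of the vertices satisfies $e$ if $\mathrm{pr}_e$ maps the label of $v$ to the label of $v'$. The task is to distinguish instances in which some labelling satisfies all edges from those in which none satisfies more than a fraction $\zeta$.*

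**Proof of Theorem 3.6, part 1.** Take $\zeta\le(bM)^{-2}$ and a Label Cover instance.

*Construction.* Let $\Theta$ consist of the families of probability vectors $\theta_v$ on $[N]$, one for each vertex, that satisfy
$$\theta_{v',i'}=\sum_{i:\ \mathrm{pr}_e(i)=i'}\theta_{v,i}\qquad\text{for all }e=(v,v')\text{ and }i'\in[N].$$
If $\Theta$ is empty, the instance is not satisfiable, and linear programming detects this. So assume $\Theta$ is nonempty.

An individual is a triple $(j,e,\sigma)$. The group $j$ has law $\alpha$, the edge $e=(v,v')$ is uniform and independent, and $\sigma\in\{0,1\}^N$ has independent $\mathrm{Bernoulli}(\pi_j)$ coordinates. The population has size linear in the number of edges. The individual's linear prediction and residual are
$$u=\beta_j\sum_i(\sigma_i-\pi_j)\,\theta_{v,i},\qquad r=s_j+\chi(u).$$
This is the own-prediction response $Y(u)=u-s_j-\chi(u)$, and the features have norm $O(1)$.

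Since $|u|\le\beta_j$, we have $|r-\frac12|\le M'\delta_0$. So the squared loss $L=r^2=r-\frac14+(r-\frac12)^2$ lies in $[0,1]$ and satisfies
$$r-\tfrac14\le L\le r-\tfrac14+\delta_0 .$$

*Completeness.* Suppose some labelling satisfies all edges. Its indicator vectors form a point of $\Theta$, at which $r$ has the law of $X$. Hence $\mathrm{OPT}\le\bar s-\frac14-3\delta_0$.

*Soundness.* Suppose no labelling satisfies more than a fraction $\zeta$ of the edges, and fix $\theta\in\Theta$. Label each vertex $v$ independently according to $\theta_v$. The edge $e=(v,v')$ is satisfied with probability
$$\sum_i\theta_{v,i}\,\theta_{v',\mathrm{pr}_e(i)}\ \ge\ \|\theta_v\|^2 .$$
Thus $\mathbb E_e\|\theta_v\|^2\le\zeta$, and independence of the $\sigma_i$ gives $\mathbb E[u^2\mid j]\le\beta_j^2\zeta$. Since $\chi(u)\ge-b|u|$,
$$W(\theta)\ \ge\ \bar s-\tfrac14-bM\delta_0\sqrt\zeta\ \ge\ \bar s-\tfrac14-\delta_0 .$$

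Given any $\theta\in\Theta$ with $W(\theta)\le\mathrm{OPT}+\delta_0$, we can therefore decide the Label Cover instance by testing whether $W(\theta)\le\bar s-\frac14-2\delta_0$. ∎

**Proof of Theorem 3.6, part 2.** Let $d=mn$. Individuals and coordinates are both indexed by $(j,i)\in[m]\times[n]$, and individual $(j,i)$ has mass $\alpha_j/n$.

*Construction.* Draw independent $\sigma_{ji}\sim\mathrm{Bernoulli}(\pi_j)$, and define the hidden model $\theta^\circ\in\Theta$ by $\theta^\circ_{ji}=\sigma_{ji}-\pi_j$. Put $\mu=\Gamma\sqrt m\,M\delta_0$ and $\tau=\delta_0/(b\mu)$. Let
$$h(\theta)=d^{-1/2}\max\big\{\langle y,\theta\rangle:\ \|y\|\le1,\ \langle y,\theta^\circ\rangle\le\tau\sqrt d\big\},$$
and let $y(\theta)$ be the maximizer of least norm. The function $h$ is convex, with subgradient $d^{-1/2}y(\theta)$. It satisfies $0\le h\le1$ on $\Theta$ and $h(\theta^\circ)\le\tau$.

Let $\mathbf e_{ji}$ be the coordinate vectors, and define
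$$u_{ji}(\theta)=\beta_j\theta_{ji}+\mu h(\theta),\qquad p_{ji}(\theta)=\beta_j\mathbf e_{ji}+\mu d^{-1/2}y(\theta),\qquad L_{ji}(\theta)=s_j+\chi(u_{ji}(\theta)).$$
The data point of individual $(j,i)$ under $\theta$ is the coefficient vector of the affine loss $\xi\mapsto L_{ji}(\theta)+\langle p_{ji}(\theta),\xi-\theta\rangle$.

We have $|L_{ji}-\frac12|\le M'\delta_0\le\frac12$ and $K=O(1)$. The feedback is aligned with $\kappa=0$, because $u_{ji}$ is convex with subgradient $p_{ji}$, so that for some $c\in[a,b]$
$$L_{ji}(\theta')-L_{ji}(\theta)=c\,\big(u_{ji}(\theta')-u_{ji}(\theta)\big)\ge c\,\langle p_{ji}(\theta),\theta'-\theta\rangle .$$

*The optimum is small.* By (1), fix $\nu$ with $J_f^\nu(X)<\bar s-3\delta_0$. By the law of large numbers, with probability $1-o(1)$ the same bound holds for the profile $(j,i)\mapsto X(j,\sigma_{ji})$ on our population. Also
$$L_{ji}(\theta^\circ)\le X(j,\sigma_{ji})+b\mu\tau=X(j,\sigma_{ji})+\delta_0.$$
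So $\mathrm{OPT}\le\bar s-2\delta_0$ with probability $1-o(1)$.

*Uninformative models fail.* Call $\theta$ *uninformative* if $\langle\theta,\theta^\circ\rangle\le\tau\sqrt d\,\|\theta\|$. In that case $y(\theta)=\theta/\|\theta\|$ (or $0$ if $\theta=0$) and $h(\theta)=\|\theta\|/\sqrt d$. Neither formula involves $\theta^\circ$.

We have $\chi(u+u')\ge au'-b|u|$ for $u'\ge0$, and $\frac1n\sum_i|\theta_{ji}|\le\sqrt m\,\|\theta\|/\sqrt d$. Therefore, for uninformative $\theta$,
$$\mathbb E[L(\theta)\mid j]\ \ge\ s_j+\big(a\mu-b\beta_j\sqrt m\big)\frac{\|\theta\|}{\sqrt d}\ \ge\ s_j .$$
Hence $W(\theta)\ge\bar s$.

*The algorithm sees only uninformative models.* By Hoeffding's inequality, a fixed $\theta$ is informative with probability at most $e^{-2\tau^2d}$. Take an algorithm that makes $T\le e^{\tau^2d}$ deployments, and run it against the oracle that always answers with the uninformative formulas. Its deployed models and its output are then independent of $\theta^\circ$.

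With probability at least $1-(T+1)e^{-2\tau^2d}=1-o(1)$, all these models are uninformative. On this event the run coincides with the run against the true population. So with probability $1-o(1)$, the output satisfies $W\ge\bar s>\mathrm{OPT}+\delta_0$. For large $d$, the algorithm therefore succeeds with probability less than $1/2$ for some choice of $\theta^\circ$. ∎
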